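# When is the true sphere the least squares sphere? Global properties of the criterion for complete and truncated spherical distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider noisy points spread around a complete or truncated sphere of $\mathbb R^d$, and ask whether the sphere which generates them also fits them best in the least squares sense. For an arbitrary truncation, we prove that it does as soon as the smallest eigenvalue of the covariance of the directions exceeds $27/16$ times the noise level. This constant is optimal in every dimension. For a complete sphere with a log-concave radial profile, we prove that the criterion has a single critical point, whatever the noise level. The Robbins-Monro algorithm then converges from any starting point, without projection. Finally, Student's law with $d+1$ degrees of freedom is the only non-degenerate law for which all centers fit equally well.

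**Keywords.** Sphere fitting, Global minimum, Log-concavity, Robbins-Monro algorithm.

## 1. Introduction

Circles and spheres are fitted to measurements in metrology, archeology, particle physics and computer vision. The reference method is the geometric fit, which minimizes the mean squared distance from the points to the sphere. It has no closed form and is computed by iterative schemes, such as the one of Landau [11].

This criterion is neither convex nor coercive. Chernov and Lesort [6] give samples with no best circle and samples with several (see also [5]). They also describe valleys along which descent methods escape to infinity. In their experiments, however, points drawn near a circle almost never produce a spurious local minimum. On the statistical side, Berman and Culpin [2] study the asymptotic behavior of least squares circles, and Luo, Purvis and Li [13] prove the consistency of a geometric fit when the noise vanishes as the sample grows.

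Following Brazey and Portier [4], Godichon-Baggioni and Portier [7] consider independent copies of
$$X=\mu+r\,W\,U_\Omega ,$$
where $U_\Omega$ is uniform on a part $\Omega$ of the unit sphere and $W$ is an independent positive noise with mean one. They observe that $\theta=(\mu,r)$ is a critical point of
$$G(z,a)=\tfrac12\,\mathbb E\big[(\|X-z\|-a)^2\big],$$
and give conditions under which it is a local minimizer. They estimate it by a Robbins-Monro algorithm projected on a small neighborhood of $\theta$, which has to be found beforehand.

Our aim is to understand $G$ outside this neighborhood. Is $\theta$ the global minimizer? If it is not, least squares selects a wrong sphere however large the sample is. To our knowledge, this question has not been studied at a fixed noise level. We show that a positive definite Hessian at $\theta$ is not enough, and we give a sufficient condition valid for every truncation, with the best possible constant. For the complete sphere, we show that log-concavity of the radial profile excludes all other critical points and makes the projection unnecessary.

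Section 2 sets out the model. The results on the criterion are stated in Section 3, and their consequences for estimation in Section 4. Section 5 applies them to the examples of [7]. The proofs are gathered in the Appendix.

## 2. Framework and assumptions

Let $d\ge2$ and
$$X=\mu+r\,W\,U ,$$
where $\mu\in\mathbb R^d$, $r>0$, $U$ is a random unit vector, and $W>0$ is independent of $U$ with $\mathbb E[W]=1$. Our $r$ is thus the identifiable radius, denoted by $r^\star$ in [7]. The law of $U$ is arbitrary, which includes the case $U=U_\Omega$. The sphere is called *complete* when $U$ is uniform on the whole unit sphere. We always suppose:

- **Assumption [H1].** The quantities $\sigma^2:=\operatorname{Var}(W)$ and $\beta:=\mathbb E[W^{-1}]$ are finite.

We measure the noise level and the spread of the directions by
$$s^2:=\max(\sigma^2,\ \beta-1),\qquad \lambda:=\lambda_{\min}(\operatorname{Var}U).$$
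Since $\beta-1=\mathbb E[(W-1)^2/W]$, the two terms of the maximum are close when $W$ stays close to $1$.

Let $F(z):=\mathbb E\|X-z\|$ and $V(z):=\operatorname{Var}\|X-z\|$. For $(z,a)\in\mathbb R^d\times\mathbb R$,
$$2G(z,a)=V(z)+(a-F(z))^2. \tag{2.1}$$
As $F(\mu)=r$, the question is whether $\mu$ minimizes $V$.

The bound $0\le\|x-y\|-\|x\|+\langle x,y\rangle/\|x\|\le\|y\|^2/(2\|x\|)$ allows us to expand $F$ by dominated convergence. We get
$$V(\mu+y)-V(\mu)=y^T\Big(\operatorname{Var}U-(\beta-1)\big(I_d-\mathbb E[UU^T]\big)\Big)y+o(\|y\|^2). \tag{2.2}$$
The matrix in (2.2) is a Schur complement of the Hessian of $G$ at $\theta$. It is positive definite exactly when this Hessian is, which is Assumption [A4] of [7]. This is the case when $\lambda>s^2$.

We use the two noise models of [7].

**Example 2.1.** The variable $W$ is uniform on $[1-\delta,1+\delta]$, with $0<\delta<1$.

**Example 2.2** ([4]). The density of $X$ is proportional to $\exp\big(-(\|x-\mu\|-\rho_0)^2/(2\varsigma^2)\big)$, with $\rho_0,\varsigma>0$.

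Our results require one or the other of the following assumptions.

- **Assumption [H2].** $\lambda>\frac{27}{16}\,s^2$.
- **Assumption [H3].** The sphere is complete, and one of the following holds:
  - (i) $X$ has a density $\varphi(\|x-\mu\|)$, where the *profile* $\varphi$ is log-concave on $(0,\infty)$;
  - (ii) $W$ is as in Example 2.1, with $\delta<(1+\sqrt{2d/\pi})^{-1}$.

In (i), the profile need not be monotone, so the density of $X$ need not be log-concave on $\mathbb R^d$. Under [H3], this density is bounded and decays exponentially, hence [H1] holds.

## 3. Global properties of the criterion

### 3.1. Case of a truncated sphere

The first theorem applies to every law of the directions.

**Theorem 3.1.** *Under [H2], for all $z\in\mathbb R^d$,*
$$V(z)-V(\mu)\ \ge\ \Big(\lambda-\frac{27}{16}s^2\Big)\left(\frac{r\,\|z-\mu\|}{r+\|z-\mu\|}\right)^2 .$$
*In particular, $\theta$ is the unique global minimizer of $G$.*

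The constant $27/16=(3\sqrt3/4)^2$ comes from plane geometry: the perimeter of a triangle is at most $3\sqrt3$ times its circumradius. The equilateral triangle shows that it cannot be lowered.

**Theorem 3.2.** *Let $d\ge2$ and $1\le C<27/16$. There are a set $\Omega$ and a noise as in Example 2.1 such that, for $U=U_\Omega$, we have $\lambda>Cs^2$, the Hessian of $G$ at $\theta$ is positive definite, and $\inf G<G(\theta)$.*

**Remark 3.1.** Both terms in $s^2$ have a role. For a unit vector $u$, $V(\mu+tu)$ tends to $r^2\operatorname{Var}(W\langle U,u\rangle)$ as $t\to\infty$. This is the error of the best hyperplane orthogonal to $u$, and it has to be compared with $V(\mu)=r^2\sigma^2$. Together with (2.2), this shows that $\theta$ can be a global minimizer only if
$$\operatorname{Var}U\ \succeq\ s^2\big(I_d-\mathbb E[UU^T]\big). \tag{3.1}$$

### 3.2. Case of the complete sphere

For a log-concave profile, no bound on the noise is needed and the conclusion is stronger.

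**Theorem 3.3.** *Under [H3], $\langle\nabla V(z),z-\mu\rangle>0$ for all $z\ne\mu$. Consequently, $\theta$ is the only critical point of $G$, and it is its global minimizer.*

For the complete sphere, the matrix in (2.2) is $(1-\beta\frac{d-1}{d})I_d$. For a log-concave profile, the moment inequalities of Karlin, Proschan and Barlow [10] give $\beta\le d/(d-1)$, which is precisely the local condition at $\mu$ (see also Bobkov [3] on the concentration of such laws). Theorem 3.3 extends this to all of $\mathbb R^d$. Among the profiles $e^{-\rho^p}$, log-concavity is the exact limit.

**Proposition 3.1.** *Let the density of $X$ be proportional to $\exp(-\|x-\mu\|^p)$. If $p\ge1$, then $\mu$ is the unique minimizer of $V$. If $0<p<1$, it is a strict local maximizer of $V$.*

With still heavier tails, the criterion can lose all information on the center.

**Proposition 3.2.** *Let $X$ be any non-constant square integrable random vector of $\mathbb R^d$. The function $z\mapsto\operatorname{Var}\|X-z\|$ is constant if and only if $X$ has a density proportional to $(c^2+\|x-\mu\|^2)^{-d-1/2}$, for some $c>0$ and $\mu\in\mathbb R^d$.*

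This is Student's law with $d+1$ degrees of freedom. The value of $\mathbb E\|X-z\|$ for this density is known in the theory of conformally invariant integral equations [12]. Proposition 3.2 is its interpretation for sphere fitting.

## 4. Convergence properties

Let $(X_n)$ be independent copies of $X$. We first consider the geometric fit, with no constraint on the parameters.

**Corollary 4.1.** *Under [H2] or [H3], almost surely, the function $(z,a)\mapsto\sum_{i\le n}(\|X_i-z\|-a)^2$ attains its infimum for all large $n$, and every sequence of minimizers converges to $\theta$. In the situation of Theorem 3.2, almost surely no sequence of minimizers converges to $\theta$.*

We now turn to the Robbins-Monro algorithm without projection. Writing $\theta_n=(Z_n,a_n)$ and $D_{n+1}=\|Z_n-X_{n+1}\|$, it is defined by
$$Z_{n+1}=Z_n-\gamma_n(D_{n+1}-a_n)\frac{Z_n-X_{n+1}}{D_{n+1}},\qquad a_{n+1}=a_n+\gamma_n(D_{n+1}-a_n). \tag{4.1}$$

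**Theorem 4.1.** *Assume [H3], and let $\gamma_n>0$ satisfy $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$. For every starting point $\theta_1\in\mathbb R^d\times\mathbb R$, the sequence $(\theta_n)$ converges almost surely to $\theta$. So do its averages.*

Uniqueness of the critical point does not suffice for this result, since $V$ is bounded and the iterates could drift to infinity. We rule this out with a second Lyapunov function.

## 5. Some examples

**The half-sphere of $\mathbb R^3$.** Here $\lambda=1/12$ and $\mathbb E[UU^T]=I_3/3$. Whatever the law of the noise, $\theta$ is the global minimizer when $s^2<4/81$, by Theorem 3.1. It is not when $s^2>1/8$, by (3.1). In Example 2.1, $s^2=\delta^{-1}\operatorname{artanh}\delta-1$, and [H2] holds for $\delta\le0.36$. For comparison, the local condition is checked in [7] for $\delta<0.4$.

**The complete sphere.** The profile of Example 2.2 is log-concave for all $\rho_0$ and $\varsigma$. Theorems 3.3 and 4.1 therefore hold without the condition $\rho_0\gg\varsigma$ used in [7]. For $d=3$, they also cover Example 2.1 with $\delta\le0.41$.

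For this last example, Table 1 of [7] reports errors as large as $10^{31}$ after $2000$ iterations of the unprojected algorithm. In the above range of $\delta$, Theorem 4.1 shows that such errors are transient. The projection is useful in finite samples, but it is not needed for convergence.

## 6. Conclusion

Around a truncated sphere, the true sphere can be a non-degenerate local minimizer without being the best fit. The condition $\lambda>\frac{27}{16}s^2$ prevents this, and no smaller constant does so for all truncations. Around a complete sphere with a log-concave profile, the true sphere is the only critical point and the basic stochastic gradient algorithm finds it.

For a given truncation, [H2] is only sufficient, and we do not describe the other critical points. The exact threshold for spherical caps remains to be found, as does the length of the transient phase of (4.1).

## Appendix A. Some geometric inequalities and proofs of Theorems 3.1 and 3.2

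By translation and scaling, we take $\mu=0$ and $r=1$. Fix $z=tu$, with $t>0$ and $\|u\|=1$, and let $L=1+t$. For $x\in[0,1]$, let $v$ be a unit vector with $\langle v,u\rangle=2x-1$, and set
$$D(x)=\|v-z\|=\sqrt{L^2-4tx},\qquad \psi(x)=\mathbb E\|Wv-z\|=\mathbb E\sqrt{(W+t)^2-4Wtx}.$$
Let $h(x)$ be the distance from $0$ to the segment $[v,z]$.

**Lemma A.1.** *For all $x,q\in[0,1]$:*

1. $\psi(x)^2\le D(x)^2+s^2h(x)^2$;
2. $q\,h(x)^2\le h(qx)^2$;
3. $h(x)\,(L+D(x))\le\frac{3\sqrt3}{2}\,t$.

*Proof.* For $\tau\in[0,1]$, let $y_\tau=(1-\tau)v+\tau z$ and $w=1-\tau+\tau W$. Then $\mathbb E[w]=1$ and
$$Wv-z=w\,(v-z)+(W-1)\,y_\tau .$$
By the Cauchy-Schwarz inequality, and since $\mathbb E[W-1]=0$,
$$\psi(x)^2\le\mathbb E\frac{\|Wv-z\|^2}{w}=D(x)^2+\|y_\tau\|^2\,\mathbb E\frac{(W-1)^2}{w}.$$
By convexity, $1/w\le1-\tau+\tau/W$. The last expectation is thus at most $(1-\tau)\sigma^2+\tau(\beta-1)\le s^2$. Minimizing over $\tau$ gives the first point.

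The second point follows from
$$h(x)^2=\min_{\tau\in[0,1]}\big\{(1-\tau-\tau t)^2+4\tau(1-\tau)tx\big\}.$$

For the third point, we may suppose $h(x)>0$. The triangle with vertices $0,v,z$ has perimeter $L+D(x)$. Suppose first that the point of $[v,z]$ closest to $0$ is not an endpoint. Then $h(x)$ is an altitude, so $h(x)=t/(2\mathcal R)$, where $\mathcal R$ is the circumradius. Denoting the angles by $\alpha_i$, the perimeter is $2\mathcal R\sum\sin\alpha_i\le3\sqrt3\,\mathcal R$, and the claim follows.

Otherwise, let $e$ be the closest endpoint and $e'$ the other one. Then $\langle e,e'-e\rangle\ge0$, so $\|e\|^2+D(x)^2\le\|e'\|^2$. The perimeter is therefore at most $(1+\sqrt2)\|e'\|$. We conclude since $h(x)\|e'\|=t$ and $1+\sqrt2<3\sqrt3/2$. ∎

**Proof of Theorem 3.1.** Let $k=(1+\langle U,u\rangle)/2$, $\bar k=\mathbb E[k]$ and $\bar D=D(\bar k)$. We have $\operatorname{Var}k\ge\lambda/4>0$. By independence, $F(z)=\mathbb E[\psi(k)]$ and $\mathbb E\|X-z\|^2=\sigma^2+\bar D^2$. Thus
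$$V(z)-V(0)=\bar D^2-F(z)^2. \tag{A.1}$$

*Step 1: reduction to two directions.* With $Y=4Wt/(W+t)^2\le1$,
$$L-\psi(x)=\mathbb E\big[(W+t)\big(1-\sqrt{1-Yx}\big)\big].$$
This is a power series in $x$ with non-negative coefficients and no constant term. Hence $\chi(x)=(L-\psi(x))/x$ is convex on $[0,1]$. Set
$$k_0=\mathbb E[k^2]/\bar k\in(0,1],\qquad q=\bar k/k_0\in(0,1),\qquad p=1-q .$$
Jensen's inequality for the probability with density $k/\bar k$ gives
$$L-F(z)=\mathbb E[k\chi(k)]\ge\bar k\,\chi(k_0)=q\,(L-\psi(k_0)).$$
In other words,
$$F(z)\le M:=pL+q\,\psi(k_0). \tag{A.2}$$

*Step 2: comparison of $M$ and $\bar D$.* Let $Q(y)=y^2+\frac pq(L-y)^2$. This function is increasing on $[pL,L]$. That interval contains $M$, and it contains $\bar D$ because $\bar D^2=pL^2+qD(k_0)^2$. The three points of Lemma A.1 give
$$Q(M)=pL^2+q\,\psi(k_0)^2\le\bar D^2+s^2h(\bar k)^2\le\bar D^2+\frac{27}{4}\,\frac{s^2t^2}{(L+\bar D)^2}.$$
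On the other hand, $p/q=\operatorname{Var}(k)/\bar k^2$ and $L-\bar D=4t\bar k/(L+\bar D)$. Therefore
$$Q(\bar D)=\bar D^2+\frac{16\,t^2\operatorname{Var}k}{(L+\bar D)^2}\ge\bar D^2+\frac{4\lambda t^2}{(L+\bar D)^2}.$$
Using [H2] and $\bar D\le L$, we obtain
$$Q(\bar D)-Q(M)\ge\Big(\lambda-\frac{27}{16}s^2\Big)\frac{t^2}{L^2}>0 .$$
It follows that $M<\bar D\le L$. Then $(L-M)^2\ge(L-\bar D)^2$, so that $\bar D^2-M^2\ge Q(\bar D)-Q(M)$. We conclude with (A.1) and (A.2). ∎

**Proof of Theorem 3.2.** Choose $c$ with $4C/9<c<3/4$. Take $W$ as in Example 2.1 and let $\delta\to0$, so that $s^2\sim\sigma^2=\delta^2/3$. Set $p=c\sigma^2$ and fix a unit vector $u$.

Suppose first that $U=-u$ with probability $p$, and that otherwise $U$ is uniform on the parallel $\{\|v\|=1,\ \langle v,u\rangle=1/2\}$. The eigenvalues of $\operatorname{Var}U$ are $\frac94p(1-p)$ and $\frac{3(1-p)}{4(d-1)}$. Hence $\lambda/s^2\to9c/4>C$.

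Take $z=u$. Then $\|X-u\|$ equals $1+W$ with probability $p$, and $\sqrt{W^2-W+1}$ otherwise. A Taylor expansion gives $\mathbb E\sqrt{W^2-W+1}=1+\frac38\sigma^2+o(\sigma^2)$. Consequently,
$$F(u)^2=1+2p+\tfrac34\sigma^2+o(\sigma^2),\qquad \bar D^2=1+3p .$$
By (A.1), $V(u)-V(0)=(c-\frac34)\sigma^2+o(\sigma^2)$. We fix $\delta$ so small that $\lambda>Cs^2$ and $V(u)<V(0)$.

These two strict inequalities are stable under weak convergence of the law of $U$. They therefore hold for $U_\Omega$, when $\Omega$ is the union of a small cap around $-u$ and of a thin zone around the parallel, with areas in the ratio $p:(1-p)$. Since $C\ge1$, the Hessian at $\theta$ is positive definite by (2.2). ∎

## Appendix B. Proofs of Section 3.2

In this appendix, $X$ is spherically distributed around $0$ and square integrable, with no normalization of its scale. We write $F(t)$ and $V(t)$ for the values at $\|z\|=t$. Then
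$$V(t)=t^2+\mathbb E\|X\|^2-F(t)^2,\qquad t\le F(t)\le\sqrt{t^2+\mathbb E\|X\|^2}. \tag{B.1}$$

Let $U,U'$ be independent and uniform on the unit sphere, and let $\zeta,\zeta'$ be the absolute values of their first coordinates. The density of $\zeta$ is proportional to $(1-x^2)^{(d-3)/2}$ on $(0,1)$. For $\rho\ge0$, set
$$A(\rho)=\mathbb E\|\rho U-U'\|,\qquad B(\rho)=\mathbb E\big[(1-\rho^2\zeta^2)_+^{(d-1)/2}\big].$$
These functions are continuous, with $A(0)=B(0)=1$ and $A(\rho)\ge\rho$. Moreover, $B$ is positive and non-increasing.

The first coordinate of a spherical vector $Y$ satisfies $\mathbb E|Y^{(1)}|=\mathbb E[\zeta]\,\mathbb E\|Y\|$. Taking $Y=\rho U-tU'$ and averaging over signs, we get
$$tA(\rho/t)=\mathbb E[\max(\rho\zeta,t\zeta')]\,/\,\mathbb E[\zeta].$$
Since $\mathbb E[\zeta\mathbf 1_{\zeta>x}]/\mathbb E[\zeta]=(1-x^2)_+^{(d-1)/2}$, the derivatives of this expression in $t$ and in $\rho$ are $B(\rho/t)$ and $B(t/\rho)$. Hence
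$$A'(\rho)=B(1/\rho)>0,\qquad B(\rho)=A(\rho)-\rho A'(\rho). \tag{B.2}$$
With $R=\|X\|/t$, we also obtain
$$F(t)=t\,\mathbb E[A(R)],\qquad F'(t)=\mathbb E[B(R)]=\mathbb E\Big[\big(1-(X^{(1)}/t)^2\big)_+^{(d-1)/2}\Big]. \tag{B.3}$$
By (B.1), the inequality $V'(t)>0$ is thus equivalent to
$$\mathbb E[A(R)]\;\mathbb E[B(R)]<1. \tag{B.4}$$

We prove (B.4) for the exponential profile, and then compare the other profiles with it. The comparison rests on the following lemma.

**Lemma B.1.** *Let $\kappa(\rho)=\rho A''(\rho)/A'(\rho)$, so that $(\tau A+B)'=(\tau-\kappa)A'$ for every real $\tau$. If $d\ge3$, then $\kappa$ is non-increasing on $(0,\infty)$. If $d=2$, then $\kappa>1$ on $(0,1)$, and $\kappa$ decreases strictly to $0$ on $(1,\infty)$.*

*Proof.* The identity follows from (B.2). Let $d\ge3$. The function $x\mapsto A'(e^x)=B(e^{-x})$ is $C^1$. Up to a constant, it is the convolution of
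$$(1-e^{-2x})_+^{(d-1)/2}\qquad\text{and}\qquad e^x(1-e^{2x})^{(d-3)/2}\mathbf 1_{x<0}.$$
Both factors are log-concave, and convolution preserves log-concavity [14]. The logarithmic derivative $\kappa(e^x)$ is therefore non-increasing.

Let $d=2$ and $c_j=\binom{1/2}{j}^2$. Parseval's identity for $(1-\rho e^{i\phi})^{1/2}$ gives $A(\rho)=\sum_j c_j\rho^{2j}$ on $(0,1)$, whence $\rho A''>A'$ there. On $(1,\infty)$, $A(\rho)=\rho A(1/\rho)$. Thus $\rho A''=\sum_j2j(2j-1)c_j\rho^{-2j}$ decreases strictly to $0$, while $A'$ is positive and non-decreasing. ∎

Let $T$ have density $\rho^{d-1}e^{-\rho}/\Gamma(d)$. This is the law of $\|X\|$ for the profile $e^{-\rho}$.

**Lemma B.2.** *Inequality (B.4) holds for $R=bT$, for every $b>0$.*

Identity (B.5) below shows that this lemma amounts to the geometric concavity of the product $I_\nu K_\nu$ of modified Bessel functions, which is due to Baricz [1]. We include a direct proof of the strict inequality that we need.

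*Proof.* Let $X$ have profile proportional to $e^{-\rho}$, and let $\nu=d/2$. We must show that $F(t)F'(t)<t$ for all $t>0$.

*Step 1: computation of $F$.* The characteristic function of $X^{(1)}$ is $(1+\omega^2)^{-\nu-1/2}$. The Fourier transform of $(1-x^2)_+^{\nu-1/2}$ is a multiple of $|\omega|^{-\nu}J_\nu(|\omega|)$. Moreover, by [8, 6.565.1],
$$\int_0^\infty\frac{J_\nu(t\omega)\,d\omega}{\omega^{\nu}(1+\omega^2)^{\nu+1/2}}=\frac{(2t)^\nu\,\Gamma(\nu+1)}{\Gamma(2\nu+1)}\,I_\nu(t/2)K_\nu(t/2).$$
Applying Parseval's formula in (B.3), we find
$$F'(t)=tP(t),\qquad\text{where } P=IK,\quad I=I_\nu(t/2),\quad K=K_\nu(t/2).$$
The multiplicative constant equals $1$ because both $F'(t)$ and $tP(t)$ tend to $1$ at infinity.

Let a dot denote $t\,\frac{d}{dt}$. The functions $I$ and $K$ solve $\ddot y=\frac14(t^2+d^2)y$, and $\dot IK-I\dot K=1$. Hence
$$\ddot P=\tfrac12(t^2+d^2)P+2\dot I\dot K,\qquad \dot P^2-1=4P\dot I\dot K .$$
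The function $\frac12(t^2+d^2)P-2\dot I\dot K$ has dot derivative $t^2P=\dot F$. As $t\to0$, we have $P\to1/d$, $\dot I/I\to\nu$ and $\dot K/K\to-\nu$, so this function tends to $d=F(0)$. It is thus equal to $F$. Combining these identities,
$$1-FP=\dot P^2-P\ddot P=P^2\,\dot v,\qquad\text{where } v=-\dot P/P. \tag{B.5}$$

*Step 2: a minimum principle.* Let $H=1/P-F=t/F'-F$. We have $H(0+)=0$. Since $0<F'<1$, (B.1) gives $\liminf_{t\to\infty}H\ge0$. If $H$ were not positive everywhere, it would therefore attain a non-positive minimum at some $t>0$.

By (B.5), $\dot v=H/P$, and so
$$\dot H=\frac vP-t^2P,\qquad \ddot H=\frac H{P^2}+\frac{v^2}P-(2-v)\,t^2P .$$
At the minimum, $\dot H=0$ gives $v=F'(t)^2\in(0,1)$. Then
$$\ddot H=\frac H{P^2}-\frac{2v(1-v)}P<0,$$
which is impossible at a minimum. Hence $H>0$. ∎

**Proof of Theorem 3.3.** Fix $t>0$. Let $f$ and $f_b$ be the densities of $R=\|X\|/t$ and of $bT$. By Lemma B.2, we may suppose that $R$ does not have the law of any $bT$. We use a crossing argument in the manner of Karlin and Novikoff [9].

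*Step 1: the crossing points.* We claim that $\{f>f_b\}$ is an interval, whose endpoints $0\le\rho_1(b)<\rho_2(b)\le\infty$ depend continuously on $b$.

In case (i), $\log(f/f_b)$ is concave on $(0,\infty)$, with values in $[-\infty,\infty)$. It is positive on a set of positive measure, which is therefore an interval. By concavity, it is strictly negative outside the closure of this interval. As $f_b(\rho)$ is continuous in $b$ for each $\rho$, the endpoints are continuous.

In case (ii), Stirling's inequality gives, on the support of $f$,
$$\rho f_b(\rho)\le\frac{d^de^{-d}}{\Gamma(d)}\le\sqrt{\frac d{2\pi}}<\frac{1-\delta}{2\delta}\le\rho f(\rho).$$
The interval is then the support of $f$, for every $b$.

In both cases, $f_b\to0$ pointwise on $(0,\infty)$ as $b\to0$. Thus $\rho_1(b)$ and $\rho_2(b)$ tend to the endpoints $\rho_-<\rho_+$ of the support of $f$.

*Step 2: comparison.* Define the continuous function
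$$\tau(b)=\frac{B(\rho_1(b))-B(\rho_2(b))}{A(\rho_2(b))-A(\rho_1(b))}\ge0,$$
with $\tau(b)=0$ when $\rho_2(b)=\infty$. We claim that if $d\ge3$, or if $d=2$ and $\tau(b)\le1$, then $g=\tau(b)A+B$ satisfies
$$\mathbb E[g(R)]\le\mathbb E[g(bT)]. \tag{B.6}$$

If $\rho_2<\infty$, then $g(\rho_1)=g(\rho_2)$, and the sign of $g'$ is non-decreasing by Lemma B.1. Hence $g\le g(\rho_1)$ on $(\rho_1,\rho_2)$ and $g\ge g(\rho_1)$ elsewhere. The same holds if $\rho_2=\infty$, since $g=B$ is then non-increasing. In both cases $(g-g(\rho_1))(f-f_b)\le0$, and integration gives (B.6).

*Step 3: choice of $b$.* The function $m(b)=\mathbb E[A(bT)]$ increases continuously from $1$ to $\infty$. Choose $b_0$ with $m(b_0)=\mathbb E[A(R)]$. If $d\ge3$ or $\tau(b_0)\le1$, then (B.6) gives $\mathbb E[B(R)]\le\mathbb E[B(b_0T)]$, and (B.4) follows from Lemma B.2.

There remains the case $d=2$ and $\tau(b_0)>1$. Suppose first that $\tau(b)=m(b)^{-2}$ for some $b$, and write $m=m(b)>1$. The arithmetic-geometric mean inequality, (B.6) and Lemma B.2 give
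$$\frac2m\sqrt{\mathbb E[A(R)]\,\mathbb E[B(R)]}\le\frac{\mathbb E[A(R)]}{m^2}+\mathbb E[B(R)]\le\frac1m+\mathbb E[B(bT)]<\frac2m .$$
This is (B.4).

Otherwise, by continuity, $\tau(b)>m(b)^{-2}$ for all $b$. Letting $b\to0$, we obtain $\rho_+<\infty$ and $(A+B)(\rho_+)\le(A+B)(\rho_-)$. By Lemma B.1, $A+B$ is strictly decreasing and then strictly increasing. The point $\rho_-$ thus lies in the decreasing part, and on $(\rho_-,\rho_+)$ we have
$$A+B<(A+B)(\rho_-)\le(A+B)(0)=2 .$$
Hence $\mathbb E[A(R)]+\mathbb E[B(R)]<2$, which again gives (B.4).

We have proved that $V'(t)>0$ for all $t>0$. The statement on $G$ follows from (2.1). ∎

**Proof of Proposition 3.1.** For $p\ge1$, Theorem 3.3 applies. For every $p>0$, the product formula for the Gamma function gives
$$\beta=\mathbb E\|X\|\;\mathbb E\|X\|^{-1}=\frac{\Gamma(\frac{d+1}p)\,\Gamma(\frac{d-1}p)}{\Gamma(\frac dp)^2}=\prod_{j\ge0}\Big(1-\frac1{(d+jp)^2}\Big)^{-1}.$$
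This is strictly decreasing in $p$, and equals $d/(d-1)$ at $p=1$. For $p<1$, the matrix in (2.2) is therefore negative definite. ∎

**Proof of Proposition 3.2.** Let $X$ have the stated density, with $\mu=0$. Then $X^{(1)}$ has density $C(c^2+x^2)^{-(d+2)/2}$ for a normalizing constant $C$. In (B.3), the substitution $y=x/\sqrt{1-x^2/t^2}$ gives
$$F'(t)=C\int_{\mathbb R}\big(c^2+(1+c^2/t^2)\,y^2\big)^{-(d+2)/2}dy=\frac t{\sqrt{t^2+c^2}} .$$
By (B.1), $F(t)-t\to0$ at infinity. Thus $F(t)=\sqrt{t^2+c^2}$, and $V$ is constant.

Conversely, let $X$ be a non-constant vector, not assumed spherical, for which $V$ is constant. With $\mu=\mathbb E[X]$ and $c=F(\mu)>0$, we get $F(z)^2=\|z-\mu\|^2+c^2$. So $\mathbb E\|X-z\|=\mathbb E\|Y-z\|$ for all $z$, where $Y$ has the stated density. Taking $X$, $Y$ and copies $X'$, $Y'$ all independent, it follows that
$$2\,\mathbb E\|X-Y\|-\mathbb E\|X-X'\|-\mathbb E\|Y-Y'\|=0 .$$
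For integrable vectors, this quantity vanishes only when $X$ and $Y$ have the same law [16]. ∎

## Appendix C. Proofs of Section 4

**Proof of Corollary 4.1.** Let $F_n$ and $V_n$ be the empirical versions of $F$ and $V$. Let $\varepsilon_n$ be the quadratic Wasserstein distance between the empirical law and the law of $X$. Almost surely, the empirical laws converge weakly and their second moments converge, so $\varepsilon_n\to0$. Since $x\mapsto\|x-z\|$ is $1$-Lipschitz,
$$\sup_z|F_n(z)-F(z)|\le\varepsilon_n,\qquad\sup_z\big|\sqrt{V_n(z)}-\sqrt{V(z)}\big|\le\varepsilon_n .$$

By Theorem 3.1 or 3.3, $\inf_{\|z-\mu\|\ge\epsilon}V(z)>V(\mu)$ for every $\epsilon>0$. The same then holds for $V_n$ when $n$ is large. The continuous function $V_n$ thus attains its infimum, and only at points within $\epsilon$ of $\mu$. The empirical version of (2.1) gives the first assertion.

If instead $V(z_0)<V(\mu)$ for some $z_0$, then for large $n$ we have $V_n>V_n(z_0)$ on a fixed neighborhood of $\mu$. This gives the second assertion. ∎

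**Proof of Theorem 4.1.** We use the Robbins-Siegmund theorem [15] in the following form. If non-negative adapted sequences satisfy $\mathbb E[Y_{n+1}|\mathcal F_n]\le(1+\alpha_n)Y_n+\alpha'_n-\Delta_n$, with $\sum(\alpha_n+\alpha_n')<\infty$ almost surely, then almost surely $Y_n$ has a finite limit and $\sum\Delta_n<\infty$.

Take $\mu=0$ and $\mathcal F_n=\sigma(X_1,\dots,X_n)$. Write (4.1) as $\theta_{n+1}=\theta_n-\gamma_n\xi_{n+1}$. Then
$$\mathbb E[\xi_{n+1}|\mathcal F_n]=\nabla G(\theta_n),\qquad\mathbb E\big[\|\xi_{n+1}\|^2\,\big|\,\mathcal F_n\big]=4G(\theta_n).$$
After conditioning on finitely many steps, we may suppose that $\gamma_n\le1$ for all $n$. Then $a_{n+1}$ is a convex combination of $a_n$ and $D_{n+1}\ge0$, so $a_n\ge-|a_1|$ for all $n$.

*Step 1: convergence of $G(\theta_n)$.* The density of $X$ is bounded and $d\ge2$. Hence $F$ is $C^2$, with $\|\nabla F\|\le1$ and $0\preceq\nabla^2F\preceq C_0I_d$, where $C_0=\sup_z\mathbb E\|X-z\|^{-1}<\infty$. Since
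$$G(z,a)=\tfrac12\mathbb E\|X-z\|^2-aF(z)+\tfrac12a^2,$$
we have $\nabla^2G\preceq C_1I_{d+1}$ on the half-space $\{a\ge-|a_1|\}$, with $C_1=2+|a_1|C_0$. Taylor's formula gives
$$\mathbb E[G(\theta_{n+1})|\mathcal F_n]\le(1+2C_1\gamma_n^2)\,G(\theta_n)-\gamma_n\|\nabla G(\theta_n)\|^2 .$$
Almost surely, $G(\theta_n)$ therefore converges and $\sum\gamma_n\|\nabla G(\theta_n)\|^2<\infty$.

*Step 2: the iterates are bounded.* We use the radial notation of Appendix B, with $t=\|z\|$. By (B.3), $F'$ is non-decreasing on $(0,\infty)$, with values in $(0,1]$. Let $\eta:[0,\infty)\to[0,1]$ be smooth, equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. Set
$$J(t)=\int_0^t\frac{\eta(x)}{F'(x)}\,dx,\qquad S(z,a)=a+J(\|z\|).$$
The function $S$ is $C^2$, with bounded gradient and bounded Hessian. By (2.1),
$$\langle\nabla S,\nabla G\rangle=(1-\eta(t))\,(a-F(t))+\tfrac12J'(t)\,V'(t).$$
The second term is non-negative by Theorem 3.3. So is the first one when $S\ge S_0:=F(1)+J(1)$. Indeed, either $t\ge1$ and $\eta(t)=1$, or $t<1$ and $a\ge F(1)\ge F(t)$.

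Let $\Psi$ be a non-decreasing $C^2$ function, vanishing on $(-\infty,S_0]$ and tending to infinity, with $\Psi'$ and $\Psi''$ bounded. Then $\Lambda=\Psi\circ S$ is non-negative, has a bounded Hessian, and satisfies $\langle\nabla\Lambda,\nabla G\rangle\ge0$ everywhere. Thus, for some constant $C_2$,
$$\mathbb E[\Lambda(\theta_{n+1})|\mathcal F_n]\le\Lambda(\theta_n)+C_2\gamma_n^2\,G(\theta_n).$$
The last term is almost surely summable by Step 1. Hence $\Lambda(\theta_n)$ converges, and $\sup_nS(\theta_n)<\infty$. Since $a_n\ge-|a_1|$ and $J(t)\ge(t-1)_+$, the sequence $(\theta_n)$ is almost surely bounded.

*Step 3: conclusion.* As $\sum\gamma_n=\infty$, Step 1 gives $\liminf\|\nabla G(\theta_n)\|=0$. By Step 2, a subsequence converges to a critical point of $G$, which is $\theta$ by Theorem 3.3. The limit of $G(\theta_n)$ is therefore $G(\theta)$. Every cluster point of the bounded sequence $(\theta_n)$ is then a global minimizer of $G$, and so equals $\theta$. ∎
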